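\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pat}{\operatorname{pat}}
\newcommand{\core}{\operatorname{core}}

\begin{document}

\title{Sharp Conditions for the Universal Consistency of\\ Deep Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Wang, Wang and Zhou gave a sufficient condition for the strong universal consistency of truncated empirical risk minimization (ERM) on deep convolutional neural networks with zero-padding. We find the necessary and sufficient condition. With $m$ samples, depth $L_m$ and truncation level $M_m$, every ERM rule is strongly universally consistent if and only if $L_m\to\infty$, $M_m\to\infty$ and $M_m^2L_m^2(L_m+\log m)/m\to0$. This holds for every filter length and for unbounded inputs. We also describe what happens at larger depths. Once the depth has order $m^{1/3}$, and as long as the number of parameters is at most a fixed fraction (smaller than one) of $m$, no choice of minimizers and truncation levels is universally consistent. When the depth exceeds a constant multiple of $m^{1/2}$, a strongly universally consistent choice of minimizers exists again.
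\end{abstract}

\section{Introduction}

A basic question about a learning method is whether it approaches the best possible predictor under every data distribution \cite{Gyorfi2002}. For deep networks the answer depends on how the architecture grows with the sample. We study this question for deep convolutional neural networks (DCNNs) with one channel, one-dimensional filters, the ReLU activation $\sigma(t)=\max\{t,0\}$, and no fully connected layer.

Fix the input dimension $d\ge1$ and the filter length $s\ge1$. A filter of length $s$ is a real sequence $\vec w=(w_j)_{j\in\mathbb Z}$ that vanishes outside $\{0,\dots,s\}$. Its expansive (zero-padded) convolution with $\vec v\in\mathbb R^J$ is
$$
 (\vec w*\vec v)_j=\sum_{\ell=1}^{J}w_{j-\ell}v_\ell,\qquad j=1,\dots,J+s.
$$
An expansive DCNN (eDCNN) of depth $L$ starts from $\vec h_0(x)=x=(x^{(1)},\dots,x^{(d)})$ and computes
\begin{equation}\label{DCNN}
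 \vec h_k(x)=\sigma\big(\vec w_k*\vec h_{k-1}(x)+\vec b_k\big),\qquad k=1,\dots,L.
\end{equation}
Its output belongs to
$$
 \mathcal H_{L,s}:=\big\{\vec c\cdot\vec h_L:\ \vec w_k\text{ has length }s,\ \vec b_k\in\mathbb R^{d+ks},\ \vec c\in\mathbb R^{d+Ls}\big\}.
$$
No bound is imposed on the filters $\vec w_k$, the thresholds $\vec b_k$ or the outer weights $\vec c$. The number of these parameters is
\begin{equation}\label{parameters}
 W_L:=(s+1)L+(d+Ls)+\sum_{k=1}^L(d+ks)=\frac{s}{2}L^2+O(L).
\end{equation}

Zhou \cite{Zhou2020a} proved that eDCNNs are universal approximators when $2\le s\le d$. Lin, Wang, Wang and Zhou \cite{Lin2022} combined this with the pseudo-dimension bound of \cite{Bartlett2019}. For $2\le s\le d$ and inputs in a compact set, they showed that empirical risk minimization (ERM) on $\mathcal H_{L_m,s}$, truncated at level $M_m$, is strongly universally consistent if $L_m,M_m\to\infty$ and, for some $\theta\in(0,1/2)$,
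\begin{equation}\label{old}
 \frac{M_m^2}{m^{\theta}}\to0,\qquad
 \frac{M_m^4L_m^2(L_m+d)\log L_m\log(M_m^2m)}{m^{1-2\theta}}\to0 .
\end{equation}
Sufficient conditions were later obtained for eDCNNs with pooling \cite{Han2023} and for a hyperbolic variant \cite{Ghosh2024}. Learning rates under smoothness assumptions were derived in \cite{ZhouHuo,YangZhou} and, for several channels, in \cite{YangFengZhou}. For very large networks, M\"ucke and Steinwart \cite{Mucke} exhibited both good and bad interpolating ERM rules in the fully connected case. Zhou and Huo \cite{ZhouHuo} constructed interpolating downsampled DCNNs that generalize well.

These results do not tell whether any part of \eqref{old} is needed, or what ERM does between the range \eqref{old} and the interpolation regime. We replace \eqref{old} by a necessary and sufficient condition. We then show that the consistent range is followed by a range of depths in which every ERM rule fails, and after it by one in which some rules succeed and others fail. Three tools are developed for this purpose. The first is a count of sign patterns that uses the bounded number of inputs of each neuron to remove a logarithm from the bound of \cite{Bartlett2019}. The second runs many small networks in parallel inside a single channel. The third is a Cantor-type distribution on which a deep eDCNN can fit the noise but cannot confine that fit to a set of small measure.

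\section{Universal Consistency of eDCNN}

Let $z_i=(x_i,y_i)$, $i\ge1$, be independent with a common distribution $\rho$ on $\mathbb R^d\times\mathbb R$ such that $\int y^2d\rho<\infty$, and let $D=(z_1,\dots,z_m)$. Write $\rho_X$ for the distribution of $x$ and $f_\rho(x)=\mathbf E[y\,|\,x]$ for the regression function. The generalization error and the empirical risk are
$$
 \mathcal E(f)=\int(f(x)-y)^2d\rho,\qquad \mathcal E_D(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2,
$$
and
\begin{equation}\label{equality}
 \mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_{L^2(\rho_X)}^2 .
\end{equation}
Truncation at level $M>0$ is denoted by $\pi_Mt=\max\{-M,\min\{t,M\}\}$.

\begin{definition}
Estimators $f_m$ are strongly universally consistent if $\mathcal E(f_m)\to\mathcal E(f_\rho)$ almost surely for every $\rho$ with $\int y^2d\rho<\infty$. They are weakly universally consistent if the convergence holds in probability.
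\end{definition}

A minimizer of $\mathcal E_D$ on $\mathcal H_{L,s}$ need not be unique, and its existence is not automatic. We therefore specify what is meant by ERM.

\begin{definition}
Let depths $(L_m)$ be given. An approximate ERM rule assigns to each sample $D$ of size $m$, in a Borel measurable way, the parameters of a network $f_D\in\mathcal H_{L_m,s}$ such that
$$
 \mathcal E_D(f_D)\le\inf_{h\in\mathcal H_{L_m,s}}\mathcal E_D(h)+\eta_m,
$$
where $\eta_m\to0$ is deterministic. It is an ERM rule if, in addition, $f_D$ attains the infimum whenever the infimum is attained.
\end{definition}

ERM rules always exist (see Appendix A). Our main result says exactly when all of them are consistent.

\begin{theorem}\label{T1}
Let $d,s\ge1$, $L_m\in\mathbb N$ and $M_m>0$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $L_m\to\infty$, $M_m\to\infty$ and
\begin{equation}\label{new}
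 \frac{M_m^2L_m^2(L_m+\log m)}{m}\to0 .
\end{equation}
\item[(ii)] For every approximate ERM rule, $\pi_{M_m}f_D$ is strongly universally consistent.
\item[(iii)] For every ERM rule, $\mathcal E(\pi_{M_m}f_D)\to\mathcal E(f_\rho)$ in probability whenever $\rho_X$ is uniform on $[0,1]^d$ and $y$ is bounded.
\end{enumerate}
\end{theorem}

Theorem \ref{T1} is proved in Appendix A. Condition \eqref{old} implies $M_m^8L_m^3\log L_m\log m=o(m)$, and it keeps $L_m$ a power of $m$ below $m^{1/3}$. In \eqref{new} the exponent of $M_m$ is $2$, and the term $L_m^3$ carries no logarithm. The restrictions on $s$ and on the support of $\rho_X$ are also gone. By (iii), the condition cannot be relaxed, even for convergence in probability under very regular distributions. The proof also shows that the pseudo-dimension of $\mathcal H_{L,s}$ has exact order $L^3$, whereas \cite{Lin2022} uses the bound $O(L^3\log L)$.

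When \eqref{new} fails, Theorem \ref{T1} provides one bad rule. One could still hope to succeed by choosing the minimizer well, for instance by minimizing a norm of the parameters. The next theorem excludes this over a wide range of depths.

\begin{theorem}\label{T2}
Let $d,s\ge1$. Suppose that, for some $a>0$,
\begin{equation}\label{middle}
 L_m^3\ge am\qquad\text{and}\qquad W_{L_m}\le(1-a)m
\end{equation}
hold simultaneously for infinitely many $m$. Then there are a distribution $\rho$ on $[0,1]^d\times\{-1,1\}$, a number $\gamma>0$ and sample sizes $m_1<m_2<\cdots$ with the following property. With probability tending to one along $m=m_k$, every $h\in\mathcal H_{L_m,s}$ with $\mathcal E_D(h)\le\inf_{\mathcal H_{L_m,s}}\mathcal E_D+\gamma$ satisfies
$$
 \mathcal E(\pi_Mh)-\mathcal E(f_\rho)\ge\gamma\qquad\text{for all }M\ge1 .
$$
Consequently, there is no approximate ERM rule and no sequence $(M_m)$ for which $\pi_{M_m}f_D$ is weakly universally consistent.
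\end{theorem}

The proof is in Appendix B. The distribution depends on $(L_m)$ but not on the rule. Its regression function is zero, and its marginal lives on a Cantor set. The construction is inspired by results of Sontag \cite{Sontag1997} and Siegel \cite{Siegel2023}, who showed that fitting arbitrary labels at unfavorably placed points takes a number of parameters proportional to the number of points.

Both inequalities in \eqref{middle} have the right order. For the first this follows from Theorem \ref{T1}. For the second it follows from \eqref{parameters} and our last theorem.

\begin{theorem}\label{T3}
Let $d,s\ge1$. There is a constant $C_*$, depending only on $d$, such that if $L_m\ge C_*\sqrt m$ for all large $m$, then some ERM rule has the following properties. For all large $m$, $f_D$ minimizes $\mathcal E_D$ among all functions on $\mathbb R^d$. Moreover, $\pi_{M_m}f_D$ is strongly universally consistent whenever $M_m\to\infty$ and $M_m=O(m^{1/10})$.
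\end{theorem}

The proof is in Appendix C. It adds narrow spikes to a good estimator, an idea used in \cite{Mucke,ZhouHuo}. The networks of \cite{Mucke} are fully connected, and the data there are bounded. Those of \cite[Theorem 3]{ZhouHuo} use downsampling and have depth and parameter count of order $m^{1+\alpha}$ with $\alpha>0$, and the analysis assumes bounded data, a smooth regression function and an atomless marginal. Theorem \ref{T3} needs depth $O(\sqrt m)$, hence $O(m)$ parameters, and assumes only $\int y^2d\rho<\infty$.

\section{Examples}

We illustrate the theorems with some growth rates.

1. \textit{The admissible depths.} By Theorem \ref{T1}, truncation levels that make all ERM rules strongly universally consistent exist exactly when $L_m\to\infty$ and $L_m=o(m^{1/3})$. If $\limsup_mW_{L_m}/m<1$, then by Theorem \ref{T2} the condition $L_m=o(m^{1/3})$ is needed even for a single rule to be universally consistent. For $L_m=\lceil m^\alpha\rceil$ and $M_m=\log(m+1)$ we obtain the following picture.
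\begin{center}
\begin{tabular}{ll}
\toprule
Exponent & Universally consistent ERM rules\\
\midrule
$0<\alpha<1/3$ & all\\
$1/3\le\alpha<1/2$ & none\\
$\alpha>1/2$ & some, but not all\\
\bottomrule
\end{tabular}
\end{center}
The second transition is located only up to a constant factor. We do not decide whether a consistent rule exists for depths between $(1-o(1))\sqrt{2m/s}$ and $C_*\sqrt m$.

2. \textit{Polynomial truncation.} Let $L_m=\lceil m^\alpha\rceil$ and $M_m=m^\beta$ with $\alpha,\beta>0$. Then \eqref{old} amounts to $3\alpha+8\beta<1$, while the exact range is $3\alpha+2\beta<1$.

3. \textit{The logarithmic term.} Let $L_m=\lceil\sqrt{\log m}\,\rceil$ and $M_m=\sqrt m/\log m$ for $m\ge2$. Then $M_m^2L_m^3/m\to0$, but \eqref{new} fails. Thus the pseudo-dimension alone does not give the right condition.

\appendix

Constants denoted by $C$, and those implied by $O(\cdot)$ in the capacity estimate, depend only on $d$ and $s$. We write $h_\theta\in\mathcal H_{L,s}$ for the network with parameter $\theta\in\mathbb R^{W_L}$. The standard concentration inequalities used below can be found in \cite{Boucheron2013}.

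\subsection{Proof of Theorem \ref{T1}}

The proof has four parts: a capacity estimate, an error analysis for bounded samples, two network constructions, and the equivalence itself. We first record three elementary facts.

The filter $w_0=1$ with zero thresholds reproduces a hidden layer. Hence $\mathcal H_{L,s}\subset\mathcal H_{L+1,s}$.

On any line, a function in $\mathcal H_{L,s}$ is piecewise affine with at most $P_L:=\prod_{k=1}^L(d+ks+1)$ pieces. Indeed, each neuron adds at most one breakpoint to each piece of the preceding layer.

Finally, $(\theta,x)\mapsto h_\theta(x)$ is semialgebraic. Fix $m$, and consider a requirement on $(D,\theta)$ that is a first-order formula over the reals and can be met for each $D$. By the Tarski--Seidenberg theorem and semialgebraic choice \cite[Chaps. 2 and 6]{Dries1998}, it can be met by a semialgebraic, hence Borel, function of $D$. In particular, ERM rules with $\eta_m=1/m$ exist.

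\subsubsection{Capacity estimate}

We use Milnor's theorem \cite{Milnor1964}: the common zero set in $\mathbb R^N$ of polynomials of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{N-1}$ connected components. Variables that occur only linearly cost much less.

\begin{lemma}\label{L:components}
Let $V$ be the common zero set of at most $W$ polynomials in $(w,b)\in\mathbb R^p\times\mathbb R^{W-p}$, each affine in $b$ and of total degree at most $L+1$. Then the number of connected components of $V$ is at most
$$
 \Gamma:=4^W\big(2(W+1)(L+1)\big)^{p+1}.
$$
\end{lemma}

\begin{IEEEproof}
Write the equations as $A(w)b=a(w)$. For a set $I$ of rows and a set $J$ of columns with $|I|=|J|$, let
$$
 U_{I,J}=\{w:\ \det A_{I,J}(w)\ne0,\ \operatorname{rank}[A(w)\,|\,a(w)]\le|I|\},
$$
where the empty determinant is $1$. There are at most $4^W$ such sets, and they cover the projection of $V$ to $\mathbb R^p$. By Cramer's rule, the part of $V$ above $U_{I,J}$ is homeomorphic to $U_{I,J}\times\mathbb R^{W-p-|J|}$. In turn, $U_{I,J}$ is homeomorphic to the set of $(w,t)\in\mathbb R^{p+1}$ at which $t\det A_{I,J}(w)=1$ and all minors of $[A\,|\,a]$ of order $|I|+1$ vanish. These equations have degree at most $(W+1)(L+1)$, and Milnor's theorem gives the bound.
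\end{IEEEproof}

\begin{lemma}\label{L:growth}
For any $x_1,\dots,x_m\in\mathbb R^d$ and $t_1,\dots,t_m\in\mathbb R$, the number of vectors $(\mathbf 1\{h(x_i)>t_i\})_{i\le m}$ with $h\in\mathcal H_{L,s}$ is at most $\exp\big(CL^2(L+\log m)\big)$.
\end{lemma}

As in \cite{Bartlett1998,Bartlett2019}, we count layer by layer, and as in Warren \cite{Warren1968}, we pass from sign patterns to components of zero sets. The gain comes from following only $O(W_L)$ neurons in each layer, however large $m$ is.

\begin{IEEEproof}
Put $W=W_L$ and $\theta=(w,b)$. Here $b$ lists the thresholds, and $w$ lists the $p=(s+1)L+d+Ls$ filter entries and outer weights.

\textit{Step 1: gates.} Take one copy of the network for each $x_i$. Call its neurons gates, and regard its output as a gate in layer $L+1$. Let $G$ be the set of all gates. A gate in layer $1$ has no parent. A gate in layer $k$ has at most $q_k$ parents, where $q_k=s+1$ for $k\le L$ and $q_{L+1}=d+Ls$. For $\eta\in\mathbb R^G$ define continuous functions
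\begin{equation}\label{gate}
 g_v(\theta)=\sum_{u\text{ parent of }v}\alpha_{uv}\,\sigma(g_u(\theta))+\lambda_v(\theta)+\eta_v,\qquad v\in G.
\end{equation}
Here $\alpha_{uv}$ is a coordinate of $w$ and $\lambda_v$ is affine. They are chosen so that, for $\eta=0$, $g_v$ is the input of the ReLU at a hidden gate and equals $h_\theta(x_i)-t_i$ at the $i$-th output gate.

Call $H\subset G$ closed if it contains the parents of its elements, and let $\bar A$ be the smallest closed set containing $A$. Let $H$ be closed and $\tau\in\{-1,0,1\}^H$. Define polynomials $P_v^\tau$, $v\in H$, by the recursion \eqref{gate} with $\sigma(g_u)$ replaced by $\mathbf 1\{\tau_u=1\}P_u^\tau$. They are affine in $b$ and have degree at most $L+1$ in $\theta$. Moreover, $P_v^\tau$ depends only on the values of $\tau$ at the strict ancestors of $v$. Induction over the layers gives
\begin{equation}\label{cell}
 R_\tau:=\{\theta:\sgn g_v(\theta)=\tau_v\ \forall v\in H\}=\{\theta:\sgn P_v^\tau(\theta)=\tau_v\ \forall v\in H\}.
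\end{equation}
We call $\tau$ a pattern of $H$ if $R_\tau\ne\emptyset$, and write $\pat(H)$ for the number of patterns.

\textit{Step 2: general position.} Choose one parameter for each binary vector to be counted. After a slight increase of the $t_i$, these parameters give the same vectors and satisfy $h_\theta(x_i)\ne t_i$. For all small $\eta$, the number to be bounded is therefore at most $\pat(G)$.

Fix $\tau\in\{-1,0,1\}^G$ and a set $S$ of $W+1$ gates. The equations $P_v^\tau=0$, $v\in S$, solved layer by layer, express $(\eta_v)_{v\in S}$ as a polynomial function of $\theta$ and $(\eta_v)_{v\notin S}$. The set of $\eta$ for which they have a solution is thus a polynomial image of $\mathbb R^{|G|-1}$, and has measure zero. We fix a small $\eta$ outside these finitely many null sets. Then every pattern has at most $W$ zeros.

\textit{Step 3: cores.} For a pattern $\tau$ of a closed set $H$, let $V_\tau$ be the common zero set of the $P_v^\tau$ with $\tau_v=0$. A core of $H$ is a connected component $Z$ of some $V_\tau$ such that $Z\subset R_\tau$. The set $Z$ determines $\tau$. Let $\core(H)$ be the number of cores. We claim that
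\begin{equation}\label{patcore}
 \pat(H)\le3^W\core(H).
\end{equation}
Given a pattern $\tau^0$, consider the patterns $\tau$ with $\tau_v\in\{0,\tau_v^0\}$ for all $v$, and choose one with the most zeros. By continuity, the pattern at a limit point of $R_\tau$ arises from $\tau$ by replacing some entries with zero. By maximality it equals $\tau$, so $R_\tau$ is a closed subset of $\mathbb R^W$. By \eqref{cell}, $R_\tau$ is also a relatively open subset of $V_\tau$. It therefore contains a component of $V_\tau$, which is a core. We recover $\tau^0$ from this core and the values of $\tau^0$ at the at most $W$ zeros of $\tau$. This proves \eqref{patcore}.

\textit{Step 4: recursion.} Let $K_k$ be the maximum of $\core(\bar A)$ over all sets $A$ of at most $W$ gates in layer $k$.

Let $A$ be an arbitrary set of gates in layer $k$, and let $Z$ be a core of $\bar A$ with pattern $\tau$. There is $A'\subset A$ with $|A'|\le W$ such that $\overline{A'}$ contains all zeros of $\tau$. Restricting $\tau$ to $\overline{A'}$ leaves $V_\tau$ unchanged and can only enlarge $R_\tau$. Hence $Z$ is also a core of $\overline{A'}$. With \eqref{patcore} this gives
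\begin{equation}\label{rec1}
 \pat(\bar A)\le3^WK_k\sum_{j\le W}\binom{|A|}{j}.
\end{equation}

Now let $|A|\le W$, and let $A^-$ be the set of parents of the gates in $A$, so that $|A^-|\le q_kW$. For a pattern $\tau$ of $\bar A$, the set $V_\tau$ is determined by the restriction of $\tau$ to $\overline{A^-}$ and by the zeros of $\tau$ in $A$. Lemma \ref{L:components} yields $\core(\bar A)\le2^W\Gamma\pat(\overline{A^-})$. Using \eqref{rec1} and $\sum_{j\le W}\binom{qW}{j}\le(eq)^W$, we obtain
$$
 K_k\le\Gamma(6eq_k)^WK_{k-1},\qquad k=1,\dots,L+1,
$$
with $K_0=1$. Finally, \eqref{rec1} applied to the $m$ output gates gives
$$
 \log\pat(G)\le W\log(3(m+1))+(L+1)\log\Gamma+LW\log(6e(s+1))+W\log(6e(d+Ls)).
$$
Since $W=O(L^2)$ and $p=O(L)$, we have $\log\Gamma=O(L^2)$. The lemma follows.
\end{IEEEproof}

\subsubsection{Error analysis for bounded samples}

Let $\overline{\mathcal H}_{L,s}$ consist of the pointwise limits of sequences in $\mathcal H_{L,s}$. For a given $M$, put $\phi_h(z)=\pi_Mh(x)-\pi_My$. Write $\|\cdot\|$ for the norm of $L^2(\rho)$ and $\|\cdot\|_D$ for its empirical version. We apply the classical symmetrization argument (compare \cite[Chap. 11]{Gyorfi2002}) to norms instead of squared norms, which produces $M^2$ in place of $M^4$.

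\begin{lemma}\label{L:deviation}
If $M\ge1$, $0<\varepsilon\le1$ and $m\varepsilon^2\ge8M^2$, then
$$
 \mathbf P\Big\{\sup_{h\in\overline{\mathcal H}_{L,s}}(\|\phi_h\|-\|\phi_h\|_D)>4\varepsilon\Big\}
 \le2\exp\Big(CL^2\Big(L+\log\frac{8mM}{\varepsilon}\Big)-\frac{m\varepsilon^2}{8M^2}\Big).
$$
\end{lemma}

\begin{IEEEproof}
By dominated convergence, the supremum may be restricted to networks with rational parameters. Let $D'=(z_i')_{i\le m}$ be an independent copy of $D$. For a fixed $\phi=\phi_h$ with $\|\phi\|>\varepsilon$, the bound $|\phi|\le2M$ and Chebyshev's inequality give
$$
 \mathbf P\{\|\phi\|_{D'}<\|\phi\|-\varepsilon\}\le\mathbf P\{\|\phi\|^2-\|\phi\|_{D'}^2>\varepsilon\|\phi\|\}\le\frac{4M^2}{m\varepsilon^2}\le\frac12 .
$$
So the probability in the lemma is at most twice the probability that $\|\phi_h\|_{D'}-\|\phi_h\|_D>3\varepsilon$ for some $h$.

Condition on the $2m$ observations, and exchange $z_i$ with $z_i'$ independently with probability $1/2$. Apply Lemma \ref{L:growth} to the $2m$ inputs, each repeated with the at most $4M/\varepsilon$ levels $-M+j\varepsilon$, $0\le j\le\lceil2M/\varepsilon\rceil$. Networks with the same binary vector have truncations within $\varepsilon$ of each other at all $2m$ inputs. We get at most $\exp(CL^2(L+\log(8mM/\varepsilon)))$ representatives, independent of the exchanges. On the event above, one of them satisfies $\|\phi\|_{D'}-\|\phi\|_D>\varepsilon$.

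For a fixed representative, $T=\|\phi\|_D^2+\|\phi\|_{D'}^2$ is unaffected by the exchanges, and we may assume $T>0$. With $\delta_i=\phi(z_i')^2-\phi(z_i)^2$, the last inequality implies $\sum_i\delta_i>m\varepsilon\sqrt T$. The exchanges give the $\delta_i$ independent random signs, and $\sum_i\delta_i^2\le4M^2mT$. By Hoeffding's inequality this event has probability at most $\exp(-m\varepsilon^2/(8M^2))$. A union bound completes the proof.
\end{IEEEproof}

\begin{lemma}\label{L:uniform}
If condition (i) of Theorem \ref{T1} holds, then almost surely
$$
 \limsup_{m\to\infty}\ \sup_{h\in\overline{\mathcal H}_{L_m,s}}\Big(\sqrt{\mathcal E(\pi_{M_m}h)}-\sqrt{\mathcal E_D(h)}\Big)\le0 .
$$
\end{lemma}

\begin{IEEEproof}
By \eqref{new}, $M_m\le\sqrt m$ eventually, and both $L_m^2(L_m+\log m)$ and $\log m$ are $o(m/M_m^2)$. For each fixed $\varepsilon$, the bounds in Lemma \ref{L:deviation} are therefore summable in $m$, and the Borel--Cantelli lemma applies. Moreover,
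$$
 \sqrt{\mathcal E(\pi_{M_m}h)}\le\|\phi_h\|+\|y-\pi_{M_m}y\|,\qquad \|\phi_h\|_D\le\sqrt{\mathcal E_D(h)},
$$
the latter because truncation is $1$-Lipschitz. Since $\|y-\pi_{M_m}y\|\to0$, the lemma follows.
\end{IEEEproof}

\subsubsection{Network constructions}

By a net of width $k$ and depth $\ell$ we mean a fully connected ReLU network with at most $\ell$ hidden layers, at most $k$ neurons in each, and an affine output.

\begin{lemma}\label{L:simulation}
For each $k\in\mathbb N$ there is an integer $C(k,d)$ with the following property. Let $n\in\mathbb N$, $0\le q\le n^2$ and $a_1,\dots,a_q\in\mathbb R^k$. Let $\psi:\mathbb R^d\times\mathbb R^k\to\mathbb R^k$ be a net of width $k$ and depth $k$, and let $\Phi:\mathbb R^d\times\mathbb R^k\to\mathbb R$ be a net of width $k$ and depth $kn$. Put
\begin{equation}\label{form}
 F(x)=\Phi\Big(x,\sum_{i=1}^q\psi(x,a_i)\Big).
\end{equation}
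Then for every compact $K\subset\mathbb R^d$, every $B>0$ and every $L\ge C(k,d)n$, there is $h\in\mathcal H_{L,s}$ with $h=\pi_BF$ on $K$ and $|h|\le B$ on $\mathbb R^d$.
\end{lemma}

Factoring a long filter, making ReLU act linearly by large thresholds, and reading a matrix from a long filter are devices of Zhou \cite{Zhou2020a,Zhou2020b}. Here they are arranged so that $n$ computations share the same layers and only two filter entries are used.

\begin{IEEEproof}
Constants in this proof depend on $k$ and $d$. We identify a filter $w$ with the polynomial $w(z)=\sum_jw_jz^j$.

\textit{Step 1: one layer.} Let $u=(u_j)_{j\in\mathbb Z}$ be continuous functions on $K$. Say that layer $\ell$ carries $u$ if $u_j=0$ for $j\notin\{1,\dots,d+\ell\}$ and $(\vec h_\ell)_j-u_j$ is constant on $K$ for every neuron $j$. Layer $0$ carries $x$. A $w$-successor of $u$ is a sequence whose $j$-th entry is one of
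\begin{equation}\label{options}
 0,\qquad (w*u)_j+b_j,\qquad \sigma\big((w*u)_j+b_j\big),
\end{equation}
where the option and the number $b_j$ are chosen separately for each $j$.

Suppose that layer $\ell$ carries $u$ and $\deg w\le1$. Then $w*\vec h_\ell-w*u$ is constant on $K$. A very negative threshold realizes the first option in \eqref{options}. A very positive one realizes the second up to a constant, and one that compensates for the constant realizes the third. So layer $\ell+1$ can carry any $w$-successor supported in $\{1,\dots,d+\ell+1\}$.

If $w$ has degree $r\ge1$ and only real roots, apply its $r$ linear factors in turn, using the second option with $b_j=0$ in the first $r-1$ layers. Then layer $\ell+r$ can carry any $w$-successor supported in $\{1,\dots,d+\ell+r\}$.

The filter $w=1$ gives an idle layer. All successors used below are supported in $\{1,\dots,O(n)\}$. We begin with $O(n)$ idle layers, after which the support condition is always satisfied.

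\textit{Step 2: arbitrary filters.} Suppose $u$ vanishes at odd indices, and put $v_i=u_{2i}$. Let $\omega$ be any real polynomial of degree at most $r$. For large $\Lambda$,
$$
 w(z)=\omega(z^2)+\Lambda z\prod_{j=1}^r(z^2-j^2)
$$
has $2r+1$ simple real roots, because its sign alternates at $-r-\frac12,-r+\frac12,\dots,r+\frac12$. Also $(w*u)_{2i}=(\omega*v)_i$. Choosing the first option at odd indices, we pass from $v$ to any $\omega$-successor of $v$ in $2r+1$ layers.

\textit{Step 3: parallel sites.} Put $\nu=d+2k$. A configuration consists of vectors $V_0,\dots,V_{n-1}$, each made of $\nu$ continuous functions on $K$. We call $t$ the site of $V_t$, and set $V_t=0$ for $t<0$. The configuration is packed at offset $o$ if $v_{o+t\nu^2+c}=V_{t,c}$, and spread at offset $o$ if $v_{o+t\nu^2+c\nu}=V_{t,c}$. Here $0\le t<n$ and $1\le c\le\nu$, and all other entries of $v$ vanish.

Given $\nu\times\nu$ matrices $A^{(0)},\dots,A^{(R)}$, define $\omega_{\tau\nu^2+c\nu-c'}=A^{(\tau)}_{cc'}$. These indices run exactly once through $0,\dots,(R+1)\nu^2-1$. For a packed configuration,
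$$
 (\omega*v)_{o+t\nu^2+c\nu}=\Big(\sum_{\tau=0}^RA^{(\tau)}V_{t-\tau}\Big)_c .
$$
We can thus form a spread configuration $V'$ in which each component of $V_t'$ is zero, or the corresponding component of $\sum_\tau A^{(\tau)}V_{t-\tau}+b_t$, or its ReLU. The options and the vectors $b_t$ may depend on the site.

To pack $V'$, use the filter $\sum_{j=1}^\nu z^{(\nu-j)(\nu-1)}$. Its $j$-th term sends $V'_{t',c'}$ to position $o+\nu(\nu-1)+t\nu^2+c$ exactly when
$$
 (t'-t)\nu^2+(c'-j)\nu=c-j .
$$
Reduction modulo $\nu$ forces $j=c$, and then $c'=c$ and $t'=t$. Keeping only these positions packs $V'$ at offset $o+\nu(\nu-1)$. We call the passage from packed $V$ to packed $V'$ a move of range $R$. It takes $O(R+1)$ layers.

\textit{Step 4: the computation.} The entries $(w*x)_{2c\nu}$, $1\le c\le d$, form the vector $Tx$ with $T=(w_{2c\nu-l})_{c,l\le d}$. The $d^2$ indices are distinct, so $\det T$ is a nonzero polynomial in $w_0,\dots,w_{2d\nu}$. The polynomials of degree $2d\nu$ with $2d\nu$ distinct real roots form a nonempty open set, so one of them has $\det T\ne0$. By Step 1 we reach the spread configuration at offset $0$ with $V_0=(Tx,0)$ and all other sites zero. We then pack it.

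Divide the components of each site into $d$ input components, $k$ work components and $k$ sum components. A move of range $n-1$ with $A^{(\tau)}=\operatorname{diag}(T^{-1},0,0)$ puts $(x,0,0)$ at every site.

Next perform $n$ rounds, assigning the $a_i$ to distinct pairs of a site and a round. In a round, each site evaluates its $\psi(x,a_i)$ in the work components and adds the result to the sum components. A site with no assigned $a_i$ replaces the result by zero. Since $a_i$ affects only the thresholds of the first layer of $\psi$, all sites use the same matrices. A round therefore takes at most $k+2$ moves of range $0$.

A move of range $n-1$ with $A^{(\tau)}=\operatorname{diag}(I_d/n,0,I_k)$ now puts $(x,0,\sum_i\psi(x,a_i))$ at site $n-1$. At most $kn+1$ further moves of range $0$ evaluate $\Phi$ there. We have made $O(n)$ moves, so all offsets are $O(n)$, and we have used $O(n)$ layers.

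\textit{Step 5: the output.} After idle layers, a neuron of layer $L-2$ equals $F$ plus a constant on $K$. Use the filter $w=-1$ in the last two layers, with thresholds such that this position computes $\sigma(B-F)$ and then
$$
 \sigma\big(2B-\sigma(B-F)\big)=B+\pi_BF
$$
on $K$. The final neuron lies in $[0,2B]$ on all of $\mathbb R^d$, since its predecessor is nonnegative. Neuron $d+Ls$ of layer $L$ receives only its threshold, which we set to $1$. Subtracting $B$ times this neuron gives $h$.
\end{IEEEproof}

Let $\mathcal S_n$ be the class of truncated shallow nets $\pi_B\sum_{i=1}^nc_i\sigma(\alpha_i\cdot x+\beta_i)$ with $B>0$. A net can pass on a real number as $t=\sigma(t)-\sigma(-t)$. By passing on $x$ and a partial sum, we compute each $g\in\mathcal S_n$ with width $O(d)$ and depth $O(n)$. Lemma \ref{L:simulation} with $q=0$ gives an integer $C_0=C_0(d)$ such that, on any compact set, $g$ agrees with a member of $\mathcal H_{C_0n,s}$ that is bounded by $B$ everywhere. In particular,
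\begin{equation}\label{shallow}
 \mathcal S_n\subset\overline{\mathcal H}_{C_0n,s}.
\end{equation}

\begin{lemma}\label{L:density}
For every probability measure $\rho_X$ on $\mathbb R^d$, both $\bigcup_n\mathcal S_n$ and the set of bounded functions in $\bigcup_L\mathcal H_{L,s}$ are dense in $L^2(\rho_X)$.
\end{lemma}

\begin{IEEEproof}
It suffices to approximate a continuous $f$ with $|f|\le B$. Choose a compact $K$ with $\rho_X(K^c)\le\varepsilon$. Shallow ReLU nets are dense in $C(K)$ \cite{Leshno1993}. Hence each of the two classes contains a function that is bounded by $B$ and lies within $\varepsilon$ of $f$ on $K$. Its squared distance to $f$ is at most $\varepsilon^2+4B^2\varepsilon$.
\end{IEEEproof}

The second construction uses the bit extraction method of \cite{Bartlett1998}, with a Cantor-type code as in \cite{Siegelmann1995}.

\begin{lemma}\label{L:digits}
There is an integer $C_1=C_1(d)$ with the following property. Take at most $n^2$ intervals in $[0,1]$, called blocks, with a common positive length and disjoint interiors. Divide each block into $n$ equal cells, and give each cell a digit in $\{-1,0,1\}$. If $L\ge C_1n$, then some $h\in\mathcal H_{L,s}$ satisfies, for $x\in[0,1]^d$:
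\begin{enumerate}
\item[(a)] if $x^{(1)}$ lies in the middle half of a cell, then $h(x)$ is the digit of that cell;
\item[(b)] $h(x)=0$ unless $x^{(1)}$ lies in the interior of a cell with nonzero digit.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By Lemma \ref{L:simulation} with $B=1$, it suffices to find a function of the form \eqref{form} with these properties and with $k$ an absolute constant. The difference of two functions of that form has the same form with $k$ doubled. So we may assume that all digits are $0$ or $1$.

Let $u$ be $x^{(1)}$ divided by the cell length. In this variable a block is $[\alpha,\alpha+n]$. Encode its digits $\epsilon_1,\dots,\epsilon_n$ by $\beta=\sum_t2\epsilon_t3^{-t}\in[0,1)$. For $a=(\alpha,\beta)$ and $v=u-\alpha$, let $\psi(x,a)$ have the components
$$
 \sigma(\min\{v,8n(n-v)\}),\qquad \sigma(\min\{\beta,8v,8(n-v)\}),\qquad \sigma(\min\{8v-1,8(n-v)-1\}).
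$$
As $\min\{t,t'\}=t-\sigma(t-t')$, this is a net of bounded size. It vanishes unless $0<v<n$. Let $(\Psi_1,\Psi_2,\Psi_3)$ be its sum over the blocks. If $\Psi_3>0$, then $1/8<v<n-1/8$ for exactly one block, and $(\Psi_1,\Psi_2)=(v,\beta)$ for that block. On the middle half of every cell, $\Psi_3\ge1$.

Starting from $r_0=\Psi_2$, compute
$$
 e_t=\sigma(3r_{t-1}-1)-\sigma(3r_{t-1}-2),\qquad r_t=3r_{t-1}-2e_t,\qquad t=1,\dots,n.
$$
If $r_0=\beta$, induction gives $e_t=\epsilon_t$ and $r_t=\sum_{j>t}2\epsilon_j3^{t-j}\in[0,1)$. Hence
$$
 F=\min\Big\{\Psi_3,\ \sum_{t=1}^n\sigma\big(\min\{e_t,\,4(\Psi_1-t+1),\,4(t-\Psi_1)\}\big)\Big\}
$$
satisfies (a) and (b). To compute it we only pass on $\Psi_1$, $\Psi_3$, $r_t$ and the partial sum. This takes bounded width and depth $O(n)$.
\end{IEEEproof}

Lemmas \ref{L:growth} and \ref{L:digits} together show that the pseudo-dimension of $\mathcal H_{L,s}$ has order $L^3$.

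\subsubsection{Universal consistency}

We can now prove the equivalence.

\begin{IEEEproof}[Proof of Theorem \ref{T1}]
(i)$\Rightarrow$(ii). Let $\varepsilon>0$. By Lemma \ref{L:density} and \eqref{equality}, there is a bounded network $g$ with $\mathcal E(g)\le\mathcal E(f_\rho)+\varepsilon$. It belongs to $\mathcal H_{L_m,s}$ for all large $m$. By Lemma \ref{L:uniform} and the strong law of large numbers, almost surely
\begin{equation}\label{chain}
 \limsup_m\mathcal E(\pi_{M_m}f_D)\le\limsup_m\mathcal E_D(f_D)\le\lim_m\big(\mathcal E_D(g)+\eta_m\big)\le\mathcal E(f_\rho)+\varepsilon .
\end{equation}
Letting $\varepsilon\to0$ along a sequence proves (ii).

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Let $x$ be uniform on $[0,1]^d$. If $M_m\le M$ for infinitely many $m$, then $y\equiv M+1$ contradicts (iii). So $M_m\to\infty$.

Suppose that $L_m\le L$ for infinitely many $m$. On any line, the set $\{h>0\}$ with $h\in\mathcal H_{L,s}$ has at most $N=2P_L$ boundary points. Let $y=(-1)^{\lfloor4Nx^{(1)}\rfloor}$, which has $2N$ periods in $[0,1]$. On each line parallel to the first axis, $\mathbf 1\{h>0\}$ is constant in the interior of at least $N$ periods. On half of each such period, $|\pi_Mh-y|\ge1$ for every $M$. So the excess error is at least $1/4$, a contradiction. Thus $L_m\to\infty$.

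To prove \eqref{new}, take $y\equiv0$ and put $n=\lfloor L_m/C_1\rfloor$, which tends to infinity. If $h\in\mathcal H_{L_m,s}$ vanishes at the sample, then $M_mh$ is an exact minimizer, and
\begin{equation}\label{bad}
 \mathcal E(\pi_{M_m}(M_mh))-\mathcal E(f_\rho)\ge M_m^2\,\rho_X\{h=1\}.
\end{equation}
We give two ways to choose $h$. For each $m$, each of them selects from finitely many networks according to Borel conditions on the sample. Each extends to an ERM rule by using an arbitrary ERM rule on all other data.

First, divide $[0,1]$ into $Q=\lceil2m/n^3\rceil$ equal intervals. One of them has at most $n^3/2$ of the points $x_i^{(1)}$ in its interior. Divide it into $n^2$ blocks, hence into $n^3$ cells. Give the digit $1$ to the cells with no $x_i^{(1)}$ in their interior, and $0$ to the others. Lemma \ref{L:digits} yields an $h$ that vanishes at the sample and satisfies
$$
 \rho_X\{h=1\}\ge\frac1{4Q}\ge\frac1{12}\min\{1,n^3/m\}.
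$$
Since $M_m\to\infty$, (iii) and \eqref{bad} force $M_m^2L_m^3/m\to0$. In particular, $n^2\le m^{2/3}$ for large $m$.

Second, divide $[0,1]$ into $Q=\lceil8m/\log m\rceil$ equal intervals, and let $U$ count those that contain no $x_i^{(1)}$. Then
$$
 \mathbf EU=Q(1-1/Q)^m\ge Qe^{-2m/Q}\ge8m^{3/4}/\log m .
$$
The events that two different intervals are empty are negatively correlated, because $1-2/Q\le(1-1/Q)^2$. Hence $\operatorname{Var}U\le\mathbf EU$, and $U\ge n^2$ with probability tending to one. On this event, take $n^2$ empty intervals as blocks and let all digits be $1$. The resulting $h$ vanishes at the sample, and $\rho_X\{h=1\}\ge n^2/(2Q)$. Now (iii) and \eqref{bad} force $M_m^2L_m^2\log m/m\to0$. This proves \eqref{new}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{T2}}

We first find intervals on most of which every network is nearly constant. We then build the distribution from such intervals.

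\subsubsection{Oscillation estimate}

We use the following form of Warren's bound \cite{Warren1968,Goldberg1995}: if $r\ge W$, then $r$ polynomials of degree at most $\Delta$ in $W$ variables take at most $(8e\Delta r/W)^W$ sign vectors in $\{-1,0,1\}^r$. The oscillation of a function on an interval is its supremum there minus its infimum.

\begin{lemma}\label{L:rigid}
Let $L\in\mathbb N$, $\varepsilon>0$, and let $J_1,\dots,J_Q$ be compact intervals of positive length. There are compact intervals $I_j\subset J_j$ of positive length such that, for every $h\in\mathcal H_{L,s}$, the function $t\mapsto\pi_1h(t,0,\dots,0)$ has oscillation greater than $\varepsilon$ on at most $W_L$ of the $I_j$.
\end{lemma}

\begin{IEEEproof}
Put $W=W_L$. Call an interval rough for $\theta$ if $\pi_1h_\theta(\cdot,0,\dots,0)$ has oscillation greater than $\varepsilon$ on it. Divide each $J_j$ into $N$ equal parts. The function has at most $P_L$ monotone pieces, so its total variation is at most $2P_L$. Hence each $J_j$ has at most $A=2P_L/\varepsilon$ rough parts.

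By the Tarski--Seidenberg theorem, whether $[t,t']$ is rough for $\theta$ is decided by the signs of a fixed finite family of polynomials in $(\theta,t,t')$. Substitute the endpoints of the $QN$ parts and apply Warren's bound. As $\theta$ varies, the set of rough parts takes at most $A'N^W$ values, where $A'$ does not depend on $N$.

Choose each $I_j$ uniformly among the parts of $J_j$, independently. For a fixed set of rough parts, the probability that it contains at least $W+1$ of the $I_j$ is at most $\binom{Q}{W+1}(A/N)^{W+1}$. The probability that this happens for some $\theta$ is thus at most $A'\binom{Q}{W+1}A^{W+1}/N$. This is less than one for large $N$.
\end{IEEEproof}

\subsubsection{Inconsistency of all minimizers}

The distribution is built so that, at sample size $m_k$, it consists of about $\kappa m_k$ clusters of equal mass, for a suitable constant $\kappa$.

\begin{IEEEproof}[Proof of Theorem \ref{T2}]
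Put $n_m=\lfloor L_m/C_1\rfloor$. By \eqref{middle}, there is an infinite set $\mathcal M$ of sample sizes along which
$$
 n_m^3/m\to\ell\in(0,\infty],\qquad W_{L_m}/m\to\omega\in[0,1).
$$
We can choose $\kappa\in(0,\ell)$ so that $\beta=e^{-1/\kappa}$ satisfies $\beta^2/(1+1/\kappa)>\omega$. Indeed, if $\ell<\infty$, then $\omega=0$ by \eqref{parameters}, and if $\ell=\infty$, then any large $\kappa$ works. Fix $\varepsilon\in(0,\beta/6)$ with
\begin{equation}\label{margin}
 \frac{(\beta-6\varepsilon)^2}{1+1/\kappa+\varepsilon}\ge\omega+2\varepsilon .
\end{equation}

\textit{The distribution.} We construct families $\mathcal I_k$ of $Q_k$ disjoint compact intervals of positive length, starting from $\mathcal I_0=\{[0,1]\}$. Given $\mathcal I_{k-1}$, choose $m=m_k\in\mathcal M$, larger than the earlier choices, such that $n=n_m$ satisfies
$$
 \kappa m\le n^3,\qquad r:=\Big\lfloor\frac{\kappa m}{nQ_{k-1}}\Big\rfloor\ge k .
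$$
This is possible because $\kappa<\ell$ and $n_m=O(\sqrt m)$ along $\mathcal M$. Place $r$ disjoint blocks in each interval of $\mathcal I_{k-1}$, all of one common length. There are $rQ_{k-1}\le n^2$ blocks, so Lemma \ref{L:digits} applies to them at depth $L_m$. They have $Q_k=rnQ_{k-1}$ cells. Apply Lemma \ref{L:rigid}, with $L_m$ and $\varepsilon$, to the middle halves of these cells, and let $\mathcal I_k$ consist of the resulting intervals. Note that $Q_k\le\kappa m_k$ and $Q_k/m_k\to\kappa$.

All intervals of $\mathcal I_{k-1}$ contain the same number of intervals of $\mathcal I_k$, and the lengths tend to zero. Choosing a nested sequence of intervals uniformly at random therefore defines a random point $t$ with $\mathbf P\{t\in I\}=1/Q_k$ for all $k$ and all $I\in\mathcal I_k$. Let $x=(t,0,\dots,0)$, and let $y$ be an independent uniform sign. Then $f_\rho=0$.

\textit{Occupancy.} Let $m=m_k$, and let $N_I$ be the number of $x_i^{(1)}$ in $I\in\mathcal I_k$. The number of intervals with $N_I=1$ has mean $m(1-1/Q_k)^{m-1}=(\beta+o(1))m$. One observation changes it by at most $2$, so its variance is $O(m)$ by the Efron--Stein inequality.

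Next, $\sum_IN_I^2$ equals $m$ plus twice the number of pairs of observations in a common interval. The indicators of these coincidences are pairwise independent, with mean $1/Q_k$. So this sum has mean $(1+1/\kappa+o(1))m$ and variance $O(m)$. With probability tending to one, therefore,
\begin{equation}\label{occupancy}
 \#\{I:N_I=1\}\ge(\beta-\varepsilon)m,\qquad \sum_IN_I^2\le(1+1/\kappa+\varepsilon)m .
\end{equation}

\textit{The error.} Assume \eqref{occupancy}, and let $k$ be so large that $W_{L_m}\le(\omega+\varepsilon)m$. If a cell contains exactly one $x_i^{(1)}$, give it the digit $y_i$. Give all other cells the digit $0$. Lemma \ref{L:digits} then shows that $\inf_{\mathcal H_{L_m,s}}\mathcal E_D\le1-\beta+\varepsilon$.

Let $h\in\mathcal H_{L_m,s}$ come within $\varepsilon$ of this infimum, and let $\varphi$ be the fraction of observations with $|h(x_i)|\le2\varepsilon$. Then
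$$
 \varphi-4\varepsilon\le\varphi(1-2\varepsilon)^2\le\mathcal E_D(h)\le1-\beta+2\varepsilon .
$$
So at least $(\beta-6\varepsilon)m$ observations have $|\pi_1h(x_i)|>2\varepsilon$. By the Cauchy--Schwarz inequality, \eqref{occupancy} and \eqref{margin}, they occupy at least
$$
 \frac{(\beta-6\varepsilon)^2m^2}{\sum_IN_I^2}\ge(\omega+2\varepsilon)m
$$
intervals of $\mathcal I_k$. By Lemma \ref{L:rigid}, the oscillation of $\pi_1h$ exceeds $\varepsilon$ on at most $(\omega+\varepsilon)m$ of them. Hence $|\pi_1h|\ge\varepsilon$ throughout at least $\varepsilon m$ intervals. For all $M\ge1$,
$$
 \mathcal E(\pi_Mh)-\mathcal E(f_\rho)\ge\|\pi_1h\|^2_{L^2(\rho_X)}\ge\frac{\varepsilon^3m}{Q_k}\ge\frac{\varepsilon^3}{\kappa}.
$$
This proves the first assertion with $\gamma=\min\{\varepsilon,\varepsilon^3/\kappa\}$. The second follows if $M_m\ge1$ for all large $m$. Otherwise consistency already fails for $y\equiv2$.
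\end{IEEEproof}

\subsection{Proof of Theorem \ref{T3}}

We first show that a suitable data-dependent set has small measure under every distribution. We then modify a consistent estimator on that set and at the sample points.

\subsubsection{The exceptional set}

All distances are taken in the $\ell^1$ norm. Let $X_D$ be the set of sample inputs. Let $\delta_D$ be the least distance between two distinct points of $X_D$, with $\delta_D=\infty$ if $X_D$ is a single point. Put
$$
 K_D=\{x:\|x\|_1\le\max_i\|x_i\|_1\},\qquad G_D=\{x:0<\operatorname{dist}(x,X_D)<\delta_D\},\qquad E_D=K_D^c\cup G_D .
$$

\begin{lemma}\label{L:exceptional}
For every $\rho_X$ and every $m$, we have $\mathbf E\,\rho_X(E_D)^2\le20/m^2$.
\end{lemma}

\begin{IEEEproof}
The quantity $\mathbf E\rho_X(K_D^c)^2$ is the probability that both $x_{m+1}$ and $x_{m+2}$ have larger norm than each of $x_1,\dots,x_m$. Among $m+2$ points, at most one pair has this property relative to the others. By exchangeability, the probability is at most $1/\binom{m+2}{2}$.

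Similarly, call a pair of indices in $\{1,\dots,m+2\}$ special if both its points lie in $G_{D'}$, where $D'$ consists of the other $m$ observations. We claim that there are at most four special pairs. Suppose there is one. Fix indices $i,j$ that realize the least positive distance among all $m+2$ points. For any special pair this distance is smaller than $\delta_{D'}$, so the pair contains $i$ or $j$. If some special pair contains $i$, delete $i$ and fix two indices that realize the least positive distance among the remaining $m+1$ points. For the same reason, every special pair containing $i$ contains one of these two. The same argument applies to $j$, and the claim follows.

By exchangeability, $\mathbf E\rho_X(G_D)^2\le4/\binom{m+2}{2}$. Hence $\mathbf E\rho_X(E_D)^2\le10/\binom{m+2}{2}\le20/m^2$.
\end{IEEEproof}

\subsubsection{A consistent interpolating rule}

At an atom of $\rho_X$ that occurs in the sample, the value of an interpolating estimator is forced. Atoms therefore need a separate argument.

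\begin{IEEEproof}[Proof of Theorem \ref{T3}]
\textit{The rule.} Put $\ell_m=\lceil\log(m+1)\rceil$. Choose semialgebraically a function $\tilde g_D\in\mathcal S_{\ell_m}$ whose empirical risk is within $1/m$ of the infimum over $\mathcal S_{\ell_m}$. Let $g_D=\pi_{\ell_m}\tilde g_D$, which also lies in $\mathcal S_{\ell_m}$. The depths $C_0\ell_m$ and the levels $\ell_m$ satisfy condition (i) of Theorem \ref{T1}. By \eqref{shallow} and Lemmas \ref{L:uniform} and \ref{L:density}, the inequalities \eqref{chain} apply to $\tilde g_D$, with $g$ taken from $\bigcup_n\mathcal S_n$. Thus $\|g_D-f_\rho\|_{L^2(\rho_X)}\to0$ almost surely.

For $\xi\in X_D$, let $N_\xi$ be the number of observations with input $\xi$, and let $\bar y_\xi$ be the mean of their outputs. Put $r_\xi=\bar y_\xi-g_D(\xi)$. Choose $\lambda>0$ with $\lambda\delta_D\ge\max_\xi|r_\xi|$, and set
$$
 F(x)=g_D(x)+\sum_{\xi\in X_D}\big[\sigma(r_\xi-\lambda\|x-\xi\|_1)-\sigma(-r_\xi-\lambda\|x-\xi\|_1)\big].
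$$
This has the form \eqref{form} with $n=\lceil\sqrt m\,\rceil\ge\ell_m$, with the vectors $(\xi,r_\xi)$ as the $a_i$, and with $k$ depending only on $d$. Let $C_*=2C(k,d)$. If $L_m\ge C_*\sqrt m$, then Lemma \ref{L:simulation} with $K=K_D$ and a large $B$ gives $f_D\in\mathcal H_{L_m,s}$ such that
\begin{equation}\label{interp}
 f_D(\xi)=\bar y_\xi\quad(\xi\in X_D),\qquad f_D=g_D\quad\text{outside }X_D\cup E_D .
\end{equation}
These are first-order conditions on the data and the parameters, so $f_D$ can be chosen in a Borel way. By the first condition, $f_D$ minimizes $\mathcal E_D$ among all functions. For the finitely many remaining $m$ we use any ERM rule.

\textit{The error away from the sample.} Write $M=M_m$ and $p_\xi=\rho_X(\{\xi\})$. By \eqref{interp},
\begin{equation}\label{three}
 \|\pi_Mf_D-f_\rho\|_{L^2(\rho_X)}^2\le\|\pi_Mg_D-f_\rho\|_{L^2(\rho_X)}^2+2\int_{E_D}(M^2+f_\rho^2)\,d\rho_X+\sum_{\xi\in X_D}p_\xi\big(\pi_M\bar y_\xi-f_\rho(\xi)\big)^2 .
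\end{equation}
The first term tends to zero almost surely, since $|\pi_Mg_D-f_\rho|\le|g_D-f_\rho|+|\pi_Mf_\rho-f_\rho|$. By Lemma \ref{L:exceptional}, $\sum_m\mathbf E(M_m^2\rho_X(E_D))^2<\infty$. Hence $M_m^2\rho_X(E_D)\to0$ almost surely. As $f_\rho^2$ is integrable, the second term also tends to zero almost surely.

\textit{The error at the atoms.} Fix $\varepsilon>0$. Split the atoms of $\rho_X$ into a finite set $\mathcal A_0$ and a remainder $\mathcal A_1$ with $\mathbf E[y^2\mathbf 1\{x\in\mathcal A_1\}]\le\varepsilon$. By the strong law of large numbers, the contribution of $\mathcal A_0$ to the last term in \eqref{three} tends to zero almost surely. The contribution of $\mathcal A_1$ is at most $2\varepsilon+2U_m+2U_m'$. Here $U_m$ and $U_m'$ are the sums of $p_\xi(\pi_M\bar y_\xi)^2$ over those $\xi\in X_D\cap\mathcal A_1$ with $p_\xi\ge m^{-3/4}$ and with $p_\xi<m^{-3/4}$, respectively.

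By Chernoff's bound, the probability that some atom with $p_\xi\ge m^{-3/4}$ is observed fewer than $mp_\xi/2$ times is at most $m^{3/4}\exp(-m^{1/4}/8)$. This is summable. Since $\bar y_\xi^2\le N_\xi^{-1}\sum_{i:x_i=\xi}y_i^2$, almost surely for all large $m$,
$$
 U_m\le\frac2m\sum_{i=1}^my_i^2\,\mathbf 1\{x_i\in\mathcal A_1\}.
$$
So $\limsup_mU_m\le2\varepsilon$ almost surely.

The same bound on $\bar y_\xi^2$, after conditioning on the inputs, gives $\mathbf EU_m'\le\sum_{\xi\in\mathcal A_1}p_\xi\mathbf E[y^2\,|\,x=\xi]\le\varepsilon$. Replacing one observation changes at most two terms of $U_m'$, each by at most $M^2m^{-3/4}$. McDiarmid's inequality yields
$$
 \mathbf P\{U_m'>2\varepsilon\}\le\exp\Big(-\frac{\varepsilon^2\sqrt m}{2M_m^4}\Big),
$$
which is summable because $M_m^4=O(m^{2/5})$. Hence the upper limit of the last term in \eqref{three} is almost surely at most $10\varepsilon$. Letting $\varepsilon\to0$ along a sequence completes the proof.
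\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Bartlett2019}
P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. J. Mach. Learn. Res., 20(63): 1--17, 2019.

\bibitem{Bartlett1998}
P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Comput., 10: 2159--2173, 1998.

\bibitem{Boucheron2013}
S. Boucheron, G. Lugosi, and P. Massart. Concentration Inequalities. Oxford University Press, 2013.

\bibitem{Dries1998}
L. van den Dries. Tame Topology and O-minimal Structures. Cambridge University Press, 1998.

\bibitem{Ghosh2024}
S. Ghosh, K. Bose, and S. Das. On the universal statistical consistency of expansive hyperbolic deep convolutional neural networks. arXiv:2411.10128.

\bibitem{Goldberg1995}
P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. Mach. Learn., 18: 131--148, 1995.

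\bibitem{Gyorfi2002}
L. Gy\"orfi, M. Kohler, A. Krzy\.zak, and H. Walk. A Distribution-Free Theory of Nonparametric Regression. Springer, 2002.

\bibitem{Han2023}
Z. Han, B. Liu, S.-B. Lin, and D.-X. Zhou. Deep convolutional neural networks with zero-padding: Feature extraction and learning. arXiv:2307.16203.

\bibitem{Leshno1993}
M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Netw., 6: 861--867, 1993.

\bibitem{Lin2022}
S.-B. Lin, K. Wang, Y. Wang, and D.-X. Zhou. Universal consistency of deep convolutional neural networks. IEEE Trans. Inf. Theory, 68: 4610--4617, 2022. arXiv:2106.12498.

\bibitem{Milnor1964}
J. Milnor. On the Betti numbers of real varieties. Proc. Amer. Math. Soc., 15: 275--280, 1964.

\bibitem{Mucke}
N. M\"ucke and I. Steinwart. Empirical risk minimization in the interpolating regime with application to neural network learning. arXiv:1905.10686.

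\bibitem{Siegel2023}
J. W. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834.

\bibitem{Siegelmann1995}
H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. J. Comput. Syst. Sci., 50: 132--150, 1995.

\bibitem{Sontag1997}
E. D. Sontag. Shattering all sets of $k$ points in ``general position'' requires $(k-1)/2$ parameters. Neural Comput., 9: 337--348, 1997.

\bibitem{Warren1968}
H. E. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc., 133: 167--178, 1968.

\bibitem{YangFengZhou}
Y. Yang, H. Feng, and D.-X. Zhou. On the rates of convergence for learning with convolutional neural networks. SIAM J. Math. Data Sci., 7: 1755--1772, 2025.

\bibitem{YangZhou}
Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. Constr. Approx., 62: 329--360, 2025.

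\bibitem{Zhou2020a}
D.-X. Zhou. Universality of deep convolutional neural networks. Appl. Comput. Harmon. Anal., 48: 787--794, 2020.

\bibitem{Zhou2020b}
D.-X. Zhou. Theory of deep convolutional neural networks: Downsampling. Neural Netw., 124: 319--327, 2020.

\bibitem{ZhouHuo}
T.-Y. Zhou and X. Huo. Learning ability of interpolating deep convolutional neural networks. arXiv:2210.14184.

\end{thebibliography}
\end{document}
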